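\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}

\title{Sharp Step Barriers for Deterministic Black-Box Hopfield Retrieval:
Energy Cells, Hidden Walls, and the Price of Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Relaxed attention with parameter $0<\theta<2$ preserves the energy cells of every modern Hopfield network. We determine how much further a scheme can go with $n$ softmax evaluations. The schemes are deterministic and adaptive, make their first evaluation at the query, know the inverse temperature, and see the patterns only through their evaluations. We require that on no memory, of any size, do they carry a query from a cell of one attractor into a cell of another. The largest possible time step, measured on constant gradients, is then exactly $2n$ in dimension $d\ge2$ and exactly $n+\sum_{j\le n}\sqrt j$ in dimension one. It is exactly $2n^2$, in every dimension, if the scheme also reads energy differences. On convex cells, the optimal worst-case energy error per squared initial distance is respectively $(1+o(1))/(8n)$, $(3+o(1))/(8n^{3/2})$, and of order $n^{-2}$. Thus for $d\ge2$ relaxed attention is asymptotically optimal, including the constant, among such schemes that use attention outputs alone, while the softmax normalizer permits Nesterov acceleration with every cell preserved. The lower bounds hide an energy wall between the evaluation points and realize it by a finite memory that reproduces every answer exactly.
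\end{abstract}

\section{Introduction}\label{sec:intro}

A modern Hopfield network with patterns $\xi_1,\dots,\xi_N\in\R^d$ answers a query by descending the energy $E(x)=\frac12\|x\|^2-\beta^{-1}\log\sum_\mu e^{\beta\xi_\mu^\top x}$, whose unit gradient step is the attention update \citep{ramsauer2021}. A retrieval procedure has to reach the minimum that belongs to the query, and a lower minimum elsewhere is a wrong answer. \citet{villatoro2026} made this requirement precise through \emph{energy cells}, the components of sublevel sets that contain a single critical point. Theorem~4.5 of that paper shows that each cell lies in the basin of its attractor for the gradient flow and for every relaxed attention map $\Psi_\theta=\mathrm{id}-\theta\nabla E$ with $0<\theta<2$, whatever the patterns and the temperature.

These maps advance the flow by less than two units of time per softmax evaluation, which is slow in a wide, flat cell. There are many ways to try to do better: stabilized Runge--Kutta stages, momentum, long steps, extrapolation, or an implicit method with a good inner solver. \citet[Section~6]{villatoro2026} compares a few schemes per evaluation and expressly leaves lower bounds for general algorithms aside. We ask how far \emph{any} deterministic scheme can go in $n$ evaluations while keeping the guarantee.

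The answer depends on what is read from an evaluation. Call a scheme \emph{faithful} if on no memory does it send a query in a cell of one attractor to a cell of another. Theorem~\ref{thm:barrier} gives the exact largest time step $\Theta_n$ of a faithful scheme, where the step is the distance travelled on a constant unit gradient. Theorems~\ref{thm:lower}--\ref{thm:momentum} give the best worst-case value of $(E(\text{output})-E(x^\ast))/\|x^0-x^\ast\|^2$ for a query $x^0$ in a convex cell with attractor $x^\ast$.
\begin{center}
\begin{tabular}{lcc}
\toprule
information used & largest step $\Theta_n$ & optimal error on convex cells\\
\midrule
(A) attention outputs, $d\ge2$ & $2n$ & $(1+o(1))/(8n)$\\
(B) attention outputs, $d=1$ & $n+\sum_{j=1}^n\sqrt j$ & $(3+o(1))/(8n^{3/2})$\\
(C) attention and energy, $d\ge1$ & $2n^2$ & between $\frac1{8n^2+2}$ and $\frac2{(n+1)^2}$\\
\bottomrule
\end{tabular}
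\end{center}
All three barriers equal $2$ at $n=1$. Row (A) says that the endpoint $\theta=2$ limits every scheme built from attention outputs, and that relaxed attention with $\theta\uparrow2$ is asymptotically optimal among them. Convex cells are not hard in themselves, since Nesterov's method has error $O(n^{-2})$ on them from attention outputs alone. The slowdown is the price of being right on the other memories. Row (C) says that one more scalar per evaluation, the normalizer that the softmax computes anyway, restores the quadratic rate.

The schemes may know $\beta$, may compute with exact real numbers, and after a first evaluation at the query may evaluate anywhere. They know neither the number nor the norms of the patterns, and we impose no bound on these. This is the generality in which the cell theorem holds. We claim no lower bound under a promise that the patterns are few or well separated.

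The mechanism is a wall that the scheme cannot see. The curvature of $E$ is at most one but has no uniform lower bound, so between two evaluation points the energy can turn upward and then abruptly resume its old slope. Three further steps make this a counterexample. First, we find the shortest distance within which such teeth can be made to climb above the energy of the query (Lemma~\ref{lem:profile}). Second, the teeth create local minima, so the query need no longer lie in a cell; a second dimension lets us drain them all into one (Proposition~\ref{prop:wall}). This is what separates (A) from (B). Third, Hopfield energies are analytic and cannot be modified locally. We show that a modified energy is nevertheless approximated by a finite memory that gives \emph{exactly} the original answers, however the evaluation points are placed (Proposition~\ref{prop:realize}).

Section~\ref{sec:framework} fixes the model and Section~\ref{sec:walls} builds the walls. Sections~\ref{sec:barrier} and~\ref{sec:cost} prove the two columns of the table. The realization argument is in Appendix~\ref{app:realize}.

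\paragraph{Related work.}
The cells, the unit-curvature majorant and its use along segments are taken from \citet{villatoro2026}. That paper exhibits failures of two particular schemes, the global proximal step and explicit Euler (its Propositions~4.7 and~4.8), and compares certified contraction factors within a Picard hierarchy (its Proposition~6.2). We know of no earlier lower bound for all schemes that respect cells.

Closest in technique is the work of \citet{chewi2023} on stationary points of smooth functions of one variable. They answer every gradient query with the same slope, let the function rise between the query points, and deduce that gradient descent has the optimal order among deterministic gradient-only methods, while function values help. Our teeth follow their idea. In their problem any stationary point is acceptable and the slow instance is nonconvex. Here the slow instance is a convex cell, the counterexample must have a sublevel component with exactly one critical point, both must be Hopfield energies, and the resulting rates depend on the dimension. Perturbations that preserve exact oracle answers also underlie the obstruction to acceleration on negatively curved manifolds of \citet{criscitiello2022}. We pass from step length to error through the Huber function, as \citet{drori2014} do for gradient descent.

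On the constructive side, we safeguard the method of \citet{nesterov1983} by monitoring a sum of potential and kinetic energy and resetting the momentum when it misbehaves. This device is due to \citet{jin2018}; see also \citet{carmon2017} and \citet{odonoghue2015}. What we add is a form of the test that certifies cell membership from one evaluation per step. The asymptotic constant of constant-step gradient descent is known for globally convex functions \citep{drori2014,rotaru2024}, and we include a short proof that needs convexity only on the cell. The appendix uses an elementary inequality of Tur\'an type \citep[see][]{nazarov1993} and equal-weight quadrature in the spirit of \citet{seymour1984}; both are proved there.

\section{Retrieval with a budget of softmax evaluations}\label{sec:framework}

\subsection{The energy and its cells}

Fix $d\ge1$ and $\beta>0$. A \emph{memory} is a matrix $X=(\xi_1,\dots,\xi_N)\in\R^{d\times N}$, with $N$ arbitrary. Its energy and relaxed attention maps are
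\[
E(x)=\tfrac12\|x\|^2-\beta^{-1}\log\sum_{\mu=1}^N e^{\beta\xi_\mu^\top x},
\qquad
\Psi_\theta(x)=x-\theta\nabla E(x),
\]
so that $\Psi_1(x)=X\operatorname{softmax}(\beta X^\top x)$ is attention. The log-sum-exp is convex and Lipschitz. Hence $E$ is coercive, $\nabla^2E\preceq I$, and for all $x,z$
\begin{equation}\label{eq:majorant}
E(x)\le Q_z(x):=E(z)+\langle\nabla E(z),x-z\rangle+\tfrac12\|x-z\|^2 .
\end{equation}

A \emph{cell} is a connected component $U$ of a set $\{E<c\}$, $c\in\R$, that contains exactly one critical point $x^\ast$, its \emph{attractor}. These are the cells at or below the escape energy in \citet{villatoro2026}. Since $U$ is bounded and $E=c$ on $\partial U$, the attractor is the unique minimizer of $E$ on $U$, and $U\cap\{E\le c'\}$ is compact for $c'<c$. Two cells that meet are nested and so have the same attractor. A cell is \emph{convex} if it is a convex set on which $\nabla^2E\succeq0$. All our upper bounds rest on one observation:
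\begin{equation}\label{eq:connected}
\text{if $x^0\in U$, every connected subset of $\{E\le E(x^0)\}$ containing $x^0$ lies in $U$.}
\end{equation}
For example, \eqref{eq:majorant} gives $E\le E(x)$ on the segment from $x$ to $\Psi_\theta(x)$ when $0\le\theta\le2$, so these maps send each cell into itself.

\subsection{Schemes, faithfulness and step}

\begin{definition}[Schemes]\label{def:scheme}
An \emph{$n$-evaluation scheme} $S$ receives a query $x^0$, evaluates at points $z_1=x^0,z_2,\dots,z_n\in\R^d$, and returns a point $S(x^0)$. Each evaluation point, and the output, is an arbitrary deterministic function of the query and of the preceding answers. These functions may depend on $d$, $n$ and $\beta$. In the \emph{attention model} the answer at $z_i$ is $\Psi_1(z_i)$, or equivalently $\nabla E(z_i)$. In the \emph{energy model} it also includes $E(z_i)-E(x^0)$.
\end{definition}

We regard a scheme as defined for all conceivable answers, so it can be run against any differentiable function in place of $E$. We distinguish three settings and put
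\begin{equation}\label{eq:Theta}
\Theta_n=
\begin{cases}
2n & \text{(A): attention model, } d\ge2,\\
n+\sum_{j=1}^n\sqrt j & \text{(B): attention model, } d=1,\\
2n^2 & \text{(C): energy model, } d\ge1.
\end{cases}
\end{equation}

\begin{definition}[Preservation and faithfulness]\label{def:faithful}
A scheme is \emph{cell-preserving} if $S(U)\subseteq U$ for every cell $U$ of every memory. It \emph{switches} if, for some memory, it sends some query in a cell to a point in a cell with a different attractor. It is \emph{faithful} if it does not switch.
\end{definition}

Cell-preserving schemes are faithful. So is every scheme that satisfies the conclusion of the cell theorem of \citet{villatoro2026}, namely $S^k(x^0)\to x^\ast$ throughout every cell of every memory, because the orbits of $x^0$ and $S(x^0)$ have the same limit. We prove lower bounds for faithful schemes and match them with cell-preserving ones.

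\begin{definition}[Step]\label{def:step}
A scheme \emph{has step} $t\ge0$ if, when run against any affine function with gradient $g$, it evaluates only on $x^0+\R g$ and returns $x^0-tg$.
\end{definition}

This says that the scheme integrates constant vector fields exactly over time $t$. The $n$-fold iterate of $\Psi_\theta$ has step $n\theta$, and a consistent explicit Runge--Kutta method has step $\Delta t$. Section~\ref{sec:cost} does not assume that a scheme has a step.

\begin{lemma}[The temperature is immaterial]\label{lem:scaling}
Let $\beta,\beta'>0$. Every scheme at inverse temperature $\beta$ is conjugate by a dilation to a scheme at $\beta'$. The conjugation preserves faithfulness, the step, convexity of cells, and ratios of energy differences to squared distances.
\end{lemma}

\begin{proof}
With $s^2=\beta'/\beta$ one has $E_{\beta,X}(sx)=s^2E_{\beta',X/s}(x)$, and $X\mapsto X/s$ is a bijection of memories. Rescale points and gradients by $s$ and energy differences by $s^2$.
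\end{proof}

In a lower bound we may therefore take $\beta$ as large as we wish. The rescaled scheme depends on $\beta$, so our estimates will have to be uniform in its evaluation points.

\section{Walls that $n$ evaluations cannot detect}\label{sec:walls}

We first work with \emph{model energies}: smooth functions $V:\R^d\to\R$ whose Hessian is bounded and satisfies $\nabla^2V\preceq\kappa I$ for some constant $\kappa<1$. Section~\ref{sec:realize} converts them into memories. We write $x=(u,w)\in\R\times\R^{d-1}$, with $w$ absent if $d=1$, and $e_1=(1,0)$.

\subsection{Traps}

A compact convex set $\Omega$ is a \emph{trap} for $(V,x)$ if $x\in\Omega$, $V>V(x)$ on $\partial\Omega$, and $V$ has exactly one critical point in $\Omega$, with positive definite Hessian. Put $|V|_\Omega=\sup_\Omega(\|\nabla V\|+\|\nabla^2V\|)$.

\begin{lemma}[Traps are stable and contain cells]\label{lem:trap}
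\textup{(a)} Let $\Omega$ be a trap for $(V,x)$ for every $x$ in a compact set. Then the same holds for every smooth $\tilde V$ with $|\tilde V-V|_\Omega$ small enough, and its critical point tends to that of $V$ as $|\tilde V-V|_\Omega\to0$.
\textup{(b)} If $E$ is the energy of a memory and $\Omega$ is a trap for $(E,x)$, then $x$ lies in a cell contained in $\Omega$.
\end{lemma}

\begin{proof}
(a) On $\Omega$ the difference $\tilde V-V$ is uniformly close to a constant. The boundary inequality therefore persists and gives an interior minimizer. On a small ball about the critical point of $V$, the function $\tilde V$ has positive definite Hessian, and on the rest of $\Omega$ its gradient does not vanish.

(b) Choose $E(x)<c<\min_{\partial\Omega}E$. The component of $\{E<c\}$ through $x$ lies in $\Omega$. It contains a minimizer of $E$ and at most one critical point.
\end{proof}

\subsection{One-dimensional profiles}

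The three numbers in \eqref{eq:Theta} come from the following perturbations of the ramp $-u$.

\begin{lemma}[Profiles]\label{lem:profile}
Fix one of the three settings, let $b>\Theta_n$, and let $u_1=0,u_2,\dots,u_n\in\R$. There are a smooth $p:\R\to\R$ and a point $a\in(0,b)$ such that, with $\varphi(u)=p(u)-u$:
\begin{enumerate}
\item[\textup{(i)}] $p(0)=0$, $\sup p''<1$, and the support of $p'$ is a compact subset of $(0,b)\setminus\{u_1,\dots,u_n\}$;
\item[\textup{(ii)}] $\varphi(a)>0$;
\item[\textup{(iii)}] in settings \textup{(B)} and \textup{(C)}, $\varphi$ has exactly one critical point in $(-\infty,a]$, and $\varphi''>0$ there;
\item[\textup{(iv)}] in setting \textup{(C)}, $p(u_i)=0$ for all $i$.
\end{enumerate}
Moreover, there are a finite family of pairs $(p,a)$ and a number $\rho\in(0,1]$, independent of the $u_i$, such that $(p,a)$ can be taken from the family with $p$ constant on each interval $(u_i-\rho,u_i+\rho)$.
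\end{lemma}

\begin{proof}
Let $0=v_1<\dots<v_m$ be the distinct $u_i$ in $[0,b)$, so $m\le n$. Put $v_{m+1}=b$ and $s_j=v_{j+1}-v_j$. For small $\gamma>0$ define the $j$th \emph{tooth} by
\[
\sigma_j(u)=(1-\gamma)(u-v_j-\gamma)\quad\text{on }[v_j+\gamma,\,v_{j+1}-\gamma],
\qquad \sigma_j=0\quad\text{elsewhere}.
\]
In each setting we assemble from the teeth a piecewise linear function $\sigma$ with slopes at most $1-\gamma$ and only downward jumps. We set $p(0)=0$ and let $p'$ be the convolution of $\sigma$ with an even mollifier of radius $\gamma/2$. Then (i) holds. For (ii) it suffices to check that $\lim_{\gamma\to0}\varphi(a)>0$.

\emph{Setting} (A). Take $\sigma=\sum_j\sigma_j$ and $a=b-2\gamma$. By Cauchy--Schwarz,
\[
\lim\varphi(a)=\tfrac12\sum_js_j^2-b\ge\frac{b^2}{2n}-b>0 .
\]

\emph{Setting} (B). Since $\sum_js_j>\Theta_n$, some $j$ has $s_j>1+\sqrt j$. Take $\sigma=\sigma_j+\sum_{i<j}\min\{\sigma_i,1-\gamma\}$ and $a=v_{j+1}-2\gamma$. In the limit, each of the first $j-1$ gaps lowers $\varphi$ by at most $\int_0^1(1-s)\,ds=\frac12$. Hence
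\[
\lim\varphi(a)\ge-\tfrac12(j-1)+\tfrac12s_j^2-s_j=\tfrac12\big((s_j-1)^2-j\big)>0 .
\]

\emph{Setting} (C). Suppose first that $s_j^2/8>v_j+s_j/2$ for some $j$. Let $\sigma$ equal $\sigma_j$ to the left of the midpoint of that gap and be odd about the midpoint. Then $p$ vanishes outside the gap. With $a=v_j+s_j/2-\gamma$ we get $\lim\varphi(a)=s_j^2/8-v_j-s_j/2>0$.

Otherwise $s_j\le2+2\sqrt{1+2v_j}$ for all $j\le m$, that is, $\sqrt{1+2v_{j+1}}\le\sqrt{1+2v_j}+2$. By induction $v_j\le2j(j-1)$ for $j\le m+1$. Since $v_{m+1}=b>2n^2$, this forces $m=n$, so all the $u_i$ lie in $[0,v_n]$. Take $\sigma=\sigma_n$ and $a=b-2\gamma$. Then (iv) holds, and with $e=b-2n^2>0$,
\[
\lim\varphi(a)=\tfrac12(b-v_n)^2-b\ge\tfrac12(2n+e)^2-2n^2-e>0 .
\]

In settings (B) and (C), $p'<1$ on $(-\infty,a]$ except on a final interval, on which $p'$ is affine with slope $1-\gamma$. Since $\varphi(a)>\varphi(0)$, the value $1$ is taken there, exactly once. This proves (iii).

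For the last assertion, note that $p$ is constant on neighborhoods of $(-\infty,0]$ and of $[b,\infty)$, so a point $u_i\notin[0,b]$ may be replaced by the nearest endpoint. The profile built for one configuration in $[0,b]^{n-1}$ is constant within some distance $2\rho'$ of each of its points. It therefore serves all configurations within $\rho'$, with radius $\rho'$. Take a finite subcover.
\end{proof}

\subsection{Removing the extra critical points}

In setting (A) the profile may have a local minimum in every tooth. We remove these by digging a parabolic channel parallel to the $u$-axis, away from the evaluation points, and tilting each tooth slightly toward it.

\begin{proposition}[Hidden walls]\label{prop:wall}
Fix a setting and $b>\Theta_n$. There are $\rho>0$, $\lambda\in(0,1)$ and a finite family $\mathcal P$ of smooth functions on $\R^d$ with the following properties, where $V_{\rm r}(u,w)=-u+\frac\lambda2\|w\|^2$.
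\begin{enumerate}
\item[\textup{(a)}] Each $P\in\mathcal P$ is constant on $\{u\ge b\}$, the sum $V_{\rm r}+P$ is a model energy, and $(V_{\rm r}+P,0)$ has a trap contained in $\{u<b\}$.
\item[\textup{(b)}] For all $z_1=0,z_2,\dots,z_n\in\R^d$, some $P\in\mathcal P$ is constant on each ball $B(z_i,\rho)$. In setting \textup{(C)} it vanishes on these balls.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $z_i=(u_i,w_i)$ and take $(p,a)$ from the finite family of Lemma~\ref{lem:profile}. Note that $\varphi(-1)=1$ and $\varphi(0)=0$. In settings (B) and (C), take $P=p(u)$ and $\lambda=\frac12$. The product of $[-1,a]$ with a large ball is then a trap. It remains to treat setting (A).

\emph{The channel.} Choose $\kappa\in(0,1)$ with $\sup p''<\kappa$. Let $\psi$ be the parabola with $\psi''=\kappa$ that agrees with $\varphi$ at $-1$ and $a$. Then $h=\varphi-\psi$ is strictly concave, positive on $(-1,a)$ and negative outside $[-1,a]$. As $\psi(0)<0<\min\{\psi(-1),\psi(a)\}$, the vertex $u^\ast$ of $\psi$ lies in $(-1,a)$.

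Fix $0<\delta<\min\{1,\varphi(a),-h(b)\}$ and a smooth convex $\omega$ with $\omega(s)=0$ for $s\le-\delta$ and $\omega(s)=s+\delta/2$ for $s\ge0$. The function $H=\omega\circ h$ has compact support, vanishes for $u\ge b$, and equals $h+\delta/2>0$ on $[-1,a]$. Since $\omega'\le1$ and $h''<0$,
\begin{equation}\label{eq:channel}
H''=\omega'(h)h''+\omega''(h)h'^2\ge h'',\qquad\text{so}\qquad p''-H''\le\kappa .
\end{equation}

For a large $W$, fix $n+1$ disjoint balls of radius $W+1$ in $\R^{d-1}$. One of them contains no $w_i$; call its center $w^\ast$ and put $r=\|w-w^\ast\|$. Let $\chi(r)=\exp(-r^2/(W^2-r^2))$ for $r<W$ and $\chi(r)=0$ otherwise, and let $\tau(r)=r^2/(1+r^2)$. For a small $\eta>0$ define
\[
P(u,w)=p(u)-\chi(r)H(u)+\eta\,p'(u)^2\,\tau(r).
\]
This function is smooth and is constant on $\{u\ge b\}$. It is constant on each $B(z_i,\rho)$, because $\chi$ and $p'$ vanish there. Its Hessian is bounded, and differs by $O(W^{-1}+\eta)$, uniformly, from the matrix whose only nonzero entry is the $uu$ entry
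\[
(1-\chi)p''+\chi\,(p''-H'')\le\kappa ,
\]
where we used \eqref{eq:channel}. Fix $W$ and $\eta$, depending only on $(p,a)$, so that $\nabla^2P\preceq\frac{1+\kappa}2I$. Only finitely many functions $P$ arise.

\emph{Critical points.} Consider $G=P-u$ on the strip $[-1,a]\times\R^{d-1}$. There
\[
\partial_rG=-\chi'(r)H(u)+\eta\,p'(u)^2\tau'(r)\ge0 .
\]
For $0<r<W$ the first term is positive. For $r\ge W$ the sum vanishes only if $p'(u)=0$, and then $\partial_uG=-1$. On $r=0$ we have $G=\psi-\delta/2$. Hence $(u^\ast,w^\ast)$ is the only critical point in the strip. Its Hessian is diagonal, with positive entries $\kappa$ and $2H(u^\ast)/W^2+2\eta p'(u^\ast)^2$. Moreover $G(0)=0$, while $G\ge\varphi-\delta/2>0$ on the two faces $u=-1$ and $u=a$.

\emph{Confinement.} Now pass to $V_{\rm r}+P=G+\frac\lambda2\|w\|^2$, which is a model energy for small $\lambda>0$. Since $G$ is bounded on the strip, this function is positive on the boundary of $\Omega=[-1,a]\times\{r\le R\}$ for large $R$, and so has an interior minimizer. It has no critical point in the strip with $r>\|w^\ast\|$, because $\partial_r\frac12\|w\|^2\ge r-\|w^\ast\|$. On the fixed compact set $[-1,a]\times\{r\le\|w^\ast\|+1\}$, the argument of Lemma~\ref{lem:trap}(a) shows that for small $\lambda$ it has at most one critical point, with positive definite Hessian. So $\Omega$ is a trap. One $\lambda$ serves the whole finite family.
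\end{proof}

\subsection{Exact realization by finite memories}\label{sec:realize}

For a model energy $V$, the function $L=\frac12\|\cdot\|^2-V$ is strongly convex. With $L^\ast$ its convex conjugate, define
\[
V^\beta(x)=\tfrac12\|x\|^2-\beta^{-1}\log\int_{\R^d}e^{\beta(\xi^\top x-L^\ast(\xi))}\,d\xi .
\]
This is the energy of a continuum of patterns. If $V$ is a polynomial of degree at most two, the integral is Gaussian and $V^\beta-V$ is constant.

\begin{proposition}[Exact realization]\label{prop:realize}
Let $V_0,V_1$ be model energies, $n\ge1$, $\rho,\varepsilon>0$, and let $\Omega$ be compact. For all sufficiently large $\beta$ the following holds. Let $z_1,\dots,z_n$ be any points such that $V_1-V_0$ equals a constant $c_i$ on $B(z_i,\rho)$, and let $y$ be any point. Then there are a memory with distinct patterns and a constant $C$ such that its energy $E$ satisfies
\begin{enumerate}
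\item[\textup{(i)}] $\nabla E(z_i)=\nabla V_0^\beta(z_i)$ and $E(z_i)=V_0^\beta(z_i)+c_i+C$ for all $i$;
\item[\textup{(ii)}] $|E-V_1|_\Omega\le\varepsilon$, and $|E(x)-V_1(x)-C|\le\varepsilon$ for $x\in\Omega\cup\{y\}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:realize}. The threshold for $\beta$ does not depend on the points, which may be arbitrarily close together or far away. We use the proposition as follows. Run a scheme against $V_0^\beta$ and let $z_1,\dots,z_n$ be its evaluation points. In the energy model assume that all $c_i$ vanish. By (i) and induction on $i$, the scheme run on the memory chooses the same points, receives the same answers and returns the same output.

\section{The step barrier}\label{sec:barrier}

\begin{theorem}[Exact step barrier]\label{thm:barrier}
Fix $d,n\ge1$, $\beta>0$ and one of the two models of Definition~\ref{def:scheme}, and let $\Theta_n$ be given by \eqref{eq:Theta}. Every $n$-evaluation scheme with step $t>\Theta_n$ switches. For each $t\in[0,\Theta_n]$ there is a cell-preserving $n$-evaluation scheme with step $t$.
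\end{theorem}

\begin{proof}
\emph{Steps above $\Theta_n$.} Choose $b\in(\Theta_n,t)$ and take $V_0=V_{\rm r}$ and $\mathcal P$ from Proposition~\ref{prop:wall}. We need a second wall, beyond the output. Let $(\tilde p,\tilde a)$ range over the finite family of Lemma~\ref{lem:profile} for setting (C), with $n+1$ points and with $2(n+1)^2+1$ in place of $b$. Decrease $\rho$ so that it serves both families, and consider the finitely many functions
\[
V_1(u,w)=V_0(u,w)+P(u,w)+\tilde p(u-t),\qquad P\in\mathcal P .
\]
On $\{u\le t\}$ we have $V_1=V_0+P$. On $\{u\ge b\}$, $V_1$ differs by a constant from $\tilde p(u-t)-u+\frac\lambda2\|w\|^2$. So $V_1$ is a model energy, $(V_1,0)$ has a trap in $\{u<b\}$, and the product of $[b,t+\tilde a]$ with a large ball is a trap for $(V_1,te_1)$.

Let $\Omega$ contain all these traps, and choose $\varepsilon$ so that they all persist under Lemma~\ref{lem:trap}(a). By Lemma~\ref{lem:scaling} we may assume that $\beta$ is large enough for Proposition~\ref{prop:realize} to apply to each pair $(V_0,V_1)$.

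Run the scheme from the query $0$ against $V_0^\beta$, which is $V_0$ plus a constant. On the $u$-axis the answers are those of the affine function $-u$. The scheme therefore stays on the axis and returns $te_1$. Let $z_i=u_ie_1$ be its evaluation points. Choose $P$ for the points $z_i$, and $\tilde p$ for the points $0,u_1-t,\dots,u_n-t$. Proposition~\ref{prop:realize} gives a memory on which the scheme again returns $te_1$. By Lemma~\ref{lem:trap}, the points $0$ and $te_1$ lie in disjoint cells of this memory. Hence the scheme switches.

\emph{Steps up to $\Theta_n$.} In setting (A), apply $\Psi_{t/n}$ $n$ times.

In setting (C), let $g=\nabla E(x^0)$ and evaluate at $z_{j+1}=x^0-2j(j+1)g$ for $0\le j<n$. Return $x^0-tg$ if all answers are those of an affine function, and $x^0$ otherwise. In the first case
\[
Q_{z_{j+1}}(x^0-sg)-E(x^0)=\Big(\tfrac12\big(s-2j(j+1)\big)^2-s\Big)\|g\|^2\le0
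\quad\text{for } 2j^2\le s\le2(j+1)^2 .
\]
These intervals cover $[0,2n^2]$, so \eqref{eq:majorant} and \eqref{eq:connected} apply.

In setting (B), return $x^0$ if it is critical. Otherwise assume by symmetry that $E'(x^0)<0$. Write $g_j=-E'(x^j)$ and iterate
\begin{equation}\label{eq:oneD}
x^{j+1}=x^j+g_j+(g_0^2+\dots+g_j^2)^{1/2}\qquad\text{as long as } g_j>0 .
\end{equation}
We claim that $E\le E(x^0)$ on $[x^0,x^{j+1}]$ if $x^0$ lies in a cell. By induction and \eqref{eq:connected}, $x^j$ lies in that cell, where $E'(x)$ has the sign of $x-x^\ast$. As $g_j>0$, the energy decreases on $[x^0,x^j]$. Thus $E(x^{i+1})\le E(x^i+g_i)\le E(x^i)-\frac12g_i^2$ for $i<j$, and
\[
Q_{x^j}(x)\le E(x^0)-\tfrac12\sum_{i\le j}g_i^2+\tfrac12(x-x^j-g_j)^2\le E(x^0)
\quad\text{on }[x^j,x^{j+1}].
\]
This proves the claim. If $g_0=\dots=g_{n-1}$, then $x^n=x^0+\Theta_ng_0$, and we return $x^0+tg_0$. Otherwise we return $x^0$.
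\end{proof}

The theorem rules out a proposed method by a computation on a constant gradient.

\begin{corollary}[Standard accelerations]\label{cor:standard}
Let $d\ge2$ and $\beta>0$.
\begin{enumerate}
\item[\textup{(a)}] Every consistent explicit $s$-stage Runge--Kutta method with $\Delta t>2s$ switches. So does $\Psi_{\theta_n}\circ\dots\circ\Psi_{\theta_1}$ whenever the mean of the $\theta_j$ exceeds $2$.
\item[\textup{(b)}] Let $\theta>0$ and $0\le m<1$, and consider the heavy-ball method $v^{k+1}=mv^k-\theta\nabla E(x^k)$, $x^{k+1}=x^k+v^{k+1}$, $v^0=0$. If $\theta\le2(1-m)$, the scheme $x^0\mapsto x^n$ is cell-preserving for all $n$. Otherwise it switches for all large $n$.
\item[\textup{(c)}] For Nesterov's method $x^{k+1}=\Psi_1(y^k)$, $y^{k+1}=x^{k+1}+\frac k{k+3}(x^{k+1}-x^k)$, $y^0=x^0$, the scheme $x^0\mapsto x^n$ switches for every $n\ge11$.
\end{enumerate}
\end{corollary}

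\begin{proof}
The steps are $\Delta t$ and $\sum_j\theta_j$ in (a), and $n\theta/(1-m)+O(1)$ in (b). In (c), on a unit gradient, $\|x^{k+1}-x^k\|$ equals $1$ for $k=0$ and $(k+3)/4$ for $k\ge1$. The step is thus $1+(n-1)(n+6)/8$, which exceeds $2n$ for $n\ge11$.

For the positive part of (b) we use the classical Lyapunov function of \citet{zavriev1993}. Substituting $\nabla E(x^k)=(mv^k-v^{k+1})/\theta$ and using $2\langle v^k,v^{k+1}\rangle\le\|v^k\|^2+\|v^{k+1}\|^2$ gives
\[
Q_{x^k}(x^{k+1})+\frac m{2\theta}\|v^{k+1}\|^2
\le E(x^k)+\frac m{2\theta}\|v^k\|^2-\Big(\frac{1-m}\theta-\frac12\Big)\|v^{k+1}\|^2 .
\]
By induction $Q_{x^k}\le E(x^0)$ at $x^k$ and $x^{k+1}$, hence on the segment between them. Now apply \eqref{eq:connected}.
\end{proof}

\begin{remark}[Comparison with linear stability]
On convex quadratics with curvature at most one, the largest stable step of a consistent explicit $s$-stage method is $2s^2$, attained by Chebyshev methods \citep{hairer1996}. For $d\ge2$, faithfulness lowers the barrier to $2s$. For schemes that read the energy it is again exactly $2s^2$.
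\end{remark}

\section{Cost per softmax evaluation on convex cells}\label{sec:cost}

We now drop the assumption that a scheme has a step and measure its error directly. Define
\[
\mathcal R(S)=\sup\frac{E(S(x^0))-E(x^\ast)}{\|x^0-x^\ast\|^2},
\]
where the supremum is over all memories, all convex cells $U$ with attractor $x^\ast$, and all queries $x^0\in U\setminus\{x^\ast\}$. A faithful scheme must avoid switching on every memory, but it is asked to be fast only on convex cells.

\subsection{The lower bound}

\begin{theorem}[The price of faithfulness]\label{thm:lower}
In each of the three settings, and for every $\beta>0$, every faithful $n$-evaluation scheme satisfies
\[
\mathcal R(S)\ge\frac1{4\Theta_n+2}.
\]
\end{theorem}

\begin{proof}
Let $b>\Theta_n$ and take $\lambda$, $\rho$ and $\mathcal P$ from Proposition~\ref{prop:wall}. For small $\gamma>0$, let $f_\gamma$ be the mollification of $\frac12\max\{u-2b,0\}^2$ at radius $\gamma$, and put
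\[
f(u)=-u+\tfrac\gamma2u^2+(1-2\gamma)f_\gamma(u),\qquad V_0(u,w)=f(u)+\tfrac\lambda2\|w\|^2 .
\]
Then $\gamma\le f''\le1-\gamma$, so $V_0$ is a strongly convex model energy. Its minimizer $\bar ue_1$ satisfies
\begin{equation}\label{eq:huber}
\bar u\to2b+1,\qquad f(b)-f(\bar u)\to b+\tfrac12\qquad(\gamma\to0).
\end{equation}
On $\{u\le b\}$ we have $V_0=V_{\rm r}+\frac\gamma2u^2$, and on $\{u\ge b\}$ each $P\in\mathcal P$ is constant. So for small $\gamma$ every $V_0+P$ is a model energy, and $(V_0+P,0)$ has a trap in $\{u<b\}$.

Fix a small $\delta>0$. Since $\bar u>b$, the set $\{V_0\le f(b)\}$ lies in $\{u\ge b\}$. It is therefore a trap for $(V_0+P,y)$ for every $y$ in the compact set $Y=\{V_0\le f(b)-\delta\}$. Let $\Omega$ be a ball that contains all these traps and is itself a trap for $(V_0,0)$. Choose $\varepsilon\le\delta$ so small that all the traps persist under Lemma~\ref{lem:trap}(a). Require also that $|E-V_0|_\Omega\le\varepsilon$ forces $\nabla^2E\succ0$ on $\Omega$ and places the minimizer of $E$ on $\Omega$ within $\delta$ of $\bar ue_1$. Take $\beta$ large enough for Proposition~\ref{prop:realize} to apply to $(V_0,V_0)$ and to each $(V_0,V_0+P)$.

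Run $S$ from the query $0$ against $V_0^\beta$, and let $y$ be its output. Suppose $y\in Y$. Choose $P$ for the evaluation points and realize $V_0+P$. On the resulting memory, $S$ returns $y$, and $0$ and $y$ lie in disjoint cells. This contradicts faithfulness. Hence $V_0(y)>f(b)-\delta$.

Now realize $V_1=V_0$, with the same evaluation points and the same $y$. On this memory $S$ again returns $y$. The query lies in a cell inside $\Omega$, and this cell is convex because $E$ is convex on $\Omega$. Its attractor satisfies $\|x^\ast\|\le\bar u+\delta$ and $E(x^\ast)\le E(\bar ue_1)$. By Proposition~\ref{prop:realize}(ii),
\[
\mathcal R(S)\ge\frac{f(b)-f(\bar u)-3\delta}{(\bar u+\delta)^2}.
\]
Let $\delta\to0$ and then $\gamma\to0$. By \eqref{eq:huber} the right side tends to $1/(4b+2)$. Finally let $b\downarrow\Theta_n$.
\end{proof}

\subsection{Optimal schemes from attention alone}

\begin{theorem}[Matching rates in the attention model]\label{thm:upper}
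In settings \textup{(A)} and \textup{(B)} there are cell-preserving $n$-evaluation schemes $S_n$ with $\mathcal R(S_n)\le(1+o(1))/(4\Theta_n)$ as $n\to\infty$. In setting \textup{(A)} one can take $n$ iterations of $\Psi_{\theta_n}$, for a sequence $\theta_n\uparrow2$ independent of $d$ and $\beta$.
\end{theorem}

\begin{proof}
\emph{Setting} (A). Fix $\theta\in(0,2)$ and iterate $\Psi_\theta$ in a convex cell. Write $g_k=\nabla E(x^k)$, $\Delta_k=E(x^k)-E(x^\ast)$ and $r_k=\|x^k-x^\ast\|$. The mean Hessian over any segment in the cell lies between $0$ and $I$. Applied to the segment $[x^\ast,x^k]$, this gives $r_{k+1}\le r_k$. Applied to $[x^k,x^{k+1}]$, it gives $g_{k+1}=(I-\theta A_k)g_k$ with $0\preceq A_k\preceq I$. With $a_k=\langle A_kg_k,g_k\rangle\ge0$, it follows that
\[
\|g_k\|^2-\|g_{k+1}\|^2\ge\theta(2-\theta)a_k,
\qquad
\Delta_k-\Delta_{k+1}\ge\theta\langle g_{k+1},g_k\rangle=\theta\|g_k\|^2-\theta^2a_k .
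\]
In particular $\|g_k\|$ is nonincreasing. Summing from $k$ to $n-1$,
\[
\Delta_k\ge\Delta_n+\theta(n-k)\|g_n\|^2-\frac\theta{2-\theta}\|g_k\|^2 .
\]
Convexity also gives $r_k^2-r_{k+1}^2\ge2\theta\Delta_k-\theta^2\|g_k\|^2$, and \eqref{eq:majorant} gives $\sum_{k\ge m}\|g_k\|^2\le2\Delta_m/(\theta(2-\theta))$. Sum over $m\le k<n$ and put $T=\theta(n-m)$. For a constant $C_\theta$ depending only on $\theta$ we obtain
\[
r_0^2+C_\theta\Delta_m\ge r_n^2+2T\Delta_n+T^2\|g_n\|^2\ge4T\Delta_n ,
\]
where the last step uses $\Delta_n\le r_n\|g_n\|$. Taking $m=0$ and using $\Delta_0\le r_0^2/2$ shows that $\Delta_n=O(r_0^2/n)$. Taking $m=\lceil\sqrt n\rceil$ then gives $\Delta_n\le(1+o(1))r_0^2/(4\theta n)$, where the $o(1)$ depends only on $\theta$ and $n$. Let $\theta=\theta_n$ increase to $2$ slowly enough.

\emph{Setting} (B). Let $D=|x^0-x^\ast|$ and run \eqref{eq:oneD} for at most $m=n-\lceil\sqrt n\rceil$ evaluations. If $g_0,\dots,g_{m-1}$ are all positive, return $x^{m-1}$. In a convex cell the $g_j$ are nonincreasing, so $x^{m-1}-x^0\ge\Theta_{m-1}g_{m-1}$. The error is then at most $g_{m-1}(D-\Theta_{m-1}g_{m-1})\le D^2/(4\Theta_{m-1})$.

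Otherwise the first $j$ with $g_j\le0$ gives an interval $[x^{j-1},x^j]$ in the cell that contains $x^\ast$. Its length is at most $(1+\sqrt n)D$, because $g_i\le D$ for $i<j$. Bisect it $\lceil\sqrt n\rceil$ times using the sign of $E'$, and return a point of the final interval. The error is at most $\frac12(1+\sqrt n)^24^{-\sqrt n}D^2$. In both cases the output lies in the cell, whether or not the cell is convex.
\end{proof}

\subsection{Cell-preserving acceleration from energy values}

Set $y^0=x^0$ and $\bar E_0=E(x^0)$. The \emph{guarded momentum scheme} evaluates once at $y^k$ and computes
\begin{equation}\label{eq:guard}
\begin{gathered}
x^{k+1}=\Psi_1(y^k),\qquad v^k=x^{k+1}-x^k,\qquad F_k=E(y^k)-\tfrac12\|\nabla E(y^k)\|^2,\\
m_k=\begin{cases}k/(k+3)&\text{if }F_k+\frac12\|v^k\|^2\le\bar E_k,\\0&\text{otherwise,}\end{cases}\\
y^{k+1}=x^{k+1}+m_kv^k,\qquad \bar E_{k+1}=F_k+\tfrac12m_k^2\|v^k\|^2 .
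\end{gathered}
\end{equation}
Only energy differences enter, and there is no parameter to tune.

\begin{theorem}[Guarded momentum]\label{thm:momentum}
For every memory and every query in a cell $U$, all points $x^k$ and $y^k$ of \eqref{eq:guard} lie in $U$, and $x^k\to x^\ast$. If $U$ is convex, the test in \eqref{eq:guard} always succeeds, and for $n\ge1$
\[
E(x^n)-E(x^\ast)\le\frac{2\|x^0-x^\ast\|^2}{(n+1)^2}.
\]
\end{theorem}

\begin{proof}
Write $g_k=\nabla E(y^k)$. Since $Q_{y^k}(x)=F_k+\frac12\|x-x^{k+1}\|^2$, we have $E(x^{k+1})\le F_k$ and $E(y^{k+1})\le Q_{y^k}(y^{k+1})=\bar E_{k+1}$. Put $\epsilon_k=\|v^k\|$ if the test succeeds at step $k$, and $\epsilon_k=\|g_k\|$ if it fails. In either case
\begin{equation}\label{eq:budget}
\bar E_k-\bar E_{k+1}\ge\frac{3\epsilon_k^2}{2(k+3)} .
\end{equation}
Hence the ball $\{Q_{y^k}\le E(x^0)\}$ contains $y^k$, $x^{k+1}$ and $y^{k+1}$. These balls form a connected subset of $\{E\le E(x^0)\}$, which lies in $U$ by \eqref{eq:connected}.

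For convergence, note that $\|y^k-x^k\|\le\epsilon_{k-1}$ and $g_k=y^k-x^k-v^k$. So $\|g_k\|\le\epsilon_{k-1}+\epsilon_k$ whatever the outcome of the test. By \eqref{eq:budget} and the divergence of the harmonic series, $\epsilon_{k-1}+\epsilon_k\to0$ along a subsequence. Along it $y^k\to x^\ast$, the only critical point of the compact set $U\cap\{E\le E(x^0)\}$, and $\bar E_{k+1}\le E(y^k)+\frac12\epsilon_k^2\to E(x^\ast)$. Since $\bar E_k$ is nonincreasing and $E(x^\ast)\le E(x^k)\le\bar E_k$, the whole sequence $E(x^k)$ tends to $E(x^\ast)$. Therefore $x^k\to x^\ast$.

Now let $U$ be convex. Then
\[
F_k+\tfrac12\|v^k\|^2=E(y^k)+\langle g_k,x^k-y^k\rangle+\tfrac12\|y^k-x^k\|^2
\le E(x^k)+\tfrac12\|y^k-x^k\|^2\le\bar E_k ,
\]
so the test succeeds. The scheme is then Nesterov's method, and the usual proof of its rate uses convexity only inside $U$. We recall it. Put $t_k=(k+2)/2$, $\zeta^k=x^k+t_k(y^k-x^k)$ and $\Delta_k=E(x^k)-E(x^\ast)$. Then $\zeta^{k+1}=\zeta^k-t_kg_k$. The tangent inequality at $y^k$, tested at $x^k$ and $x^\ast$ with weights $1-1/t_k$ and $1/t_k$, combines with $E(x^{k+1})\le F_k$ to give
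\[
t_k^2\Delta_{k+1}+\tfrac12\|\zeta^{k+1}-x^\ast\|^2\le(t_k^2-t_k)\Delta_k+\tfrac12\|\zeta^k-x^\ast\|^2 .
\]
As $t_0=1$ and $t_k^2-t_k\le t_{k-1}^2$, this telescopes to $t_{n-1}^2\Delta_n\le\frac12\|x^0-x^\ast\|^2$.
\end{proof}

\begin{remark}[The role of the energy]
On a convex cell the energy values never alter an iterate of \eqref{eq:guard}. They serve only to verify that no wall has been crossed. By Theorem~\ref{thm:lower}, no deterministic test on attention outputs can do this at comparable cost. For $d\ge2$, an attention-only faithful scheme with the same error bound needs at least $(n+1)^2/16-\frac14$ evaluations.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

For deterministic black-box schemes that must respect the cells of every memory, the window $\theta<2$ is the first case of an exact law. In dimension at least two, attention outputs allow two units of time per evaluation however they are combined, and relaxed attention has the optimal asymptotic error on convex cells. With energy differences, $n$ evaluations allow time $2n^2$, and one scalar test gives momentum the same cell guarantee as attention.

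Three questions remain. The first is the effect of a known bound on $N$ or on $\beta\max_\mu\|\xi_\mu\|^2$. Our constructions take both large, and we have not estimated how large they must be. The second is randomization, which helps in the problem of \citet{chewi2023} and which our lower bounds do not cover. The third is the leading constant of the optimal error in the energy model, which Theorems~\ref{thm:lower} and~\ref{thm:momentum} determine only up to a factor of $16$.

\appendix

\section{Exact realization (proof of Proposition~\ref{prop:realize})}\label{app:realize}

We represent $V_1$ by a density of patterns, correct the density so that the answers match exactly, and replace it by finitely many patterns of equal weight. Assume $\rho\le1$. For $l=0,1$ let $L_l=\frac12\|\cdot\|^2-V_l$ and $d\pi_l=e^{-\beta L_l^\ast(\xi)}d\xi$. Fix $K\ge1$ with $K^{-1}I\preceq\nabla^2L_l\preceq KI$. The same bounds hold for the smooth functions $L_l^\ast$, and $\nabla L_l$ and its inverse are $K$-Lipschitz. For a positive measure $\pi$ write
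\[
E_\pi(x)=\tfrac12\|x\|^2-\beta^{-1}\log\int e^{\beta\xi^\top x}\,d\pi(\xi),
\]
so that $E_{\pi_l}=V_l^\beta$.

\paragraph{Approximation.}
Let $D_l(\xi,x)=L_l^\ast(\xi)-\xi^\top x+L_l(x)$. Then
\begin{equation}\label{eq:tilt}
e^{\beta\xi^\top x}d\pi_l=e^{\beta L_l(x)}e^{-\beta D_l(\xi,x)}d\xi,
\qquad
\frac{\|\xi-\nabla L_l(x)\|^2}{2K}\le D_l(\xi,x)\le\frac{K\|\xi-\nabla L_l(x)\|^2}2 .
\end{equation}
Suppose $\pi=(1+\eta)\pi_1$ with $\|\eta\|_\infty\to0$ as $\beta\to\infty$. By \eqref{eq:tilt}, $E_\pi-V_1=O(\beta^{-1}\log\beta)$ uniformly on $\R^d$. Moreover $\nabla E_\pi(x)=x-\mathbb E\,\xi$ and $\nabla^2E_\pi(x)=I-\beta\operatorname{Cov}\xi$, where $\xi$ has law proportional to $e^{\beta\xi^\top x}d\pi$. Substitute $\xi=\nabla L_1(x)+s/\sqrt\beta$. Then $\beta D_1\to\frac12s^\top\nabla^2L_1(x)^{-1}s$ locally uniformly in $(x,s)$, and \eqref{eq:tilt} supplies a Gaussian dominating function. So $\mathbb E\,\xi\to\nabla L_1(x)$ and $\beta\operatorname{Cov}\xi\to\nabla^2L_1(x)$ uniformly on $\Omega$. In summary,
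\begin{equation}\label{eq:laplace}
\sup_{\R^d}|E_\pi-V_1|+|E_\pi-V_1|_\Omega\to0\qquad\text{as }\beta\to\infty\text{ and }\|\eta\|_\infty\to0 .
\end{equation}

\paragraph{Growth of exponential polynomials.}
Let $q(s)=\sum_{i=1}^n\ell_i(s)e^{\alpha_i^\top s}$ on $\R^d$, where the $\ell_i$ are affine and $\|\alpha_i\|\le\delta\le1$. We claim that
\begin{equation}\label{eq:turan}
|q(s)|\le C_{n,d}\,(1+\|s\|)^{2nd}\,e^{\delta\sqrt d\,\|s\|}\int_{[0,1]^d}|q| .
\end{equation}
No separation of the $\alpha_i$ is needed. In one variable, $q$ solves an equation $\prod_{i=1}^{2n}(\partial-a_i)q=0$ with real $|a_i|\le\delta$. Put $v_1=q$ and $v_{i+1}=(\partial-a_i)v_i$. The vector $v=(v_1,\dots,v_{2n})$ solves $v'=(\operatorname{diag}(a)+J)v$, with $J$ the nilpotent shift. The fundamental matrix is dominated entrywise by $e^{\delta|s|}e^{|s|J}$, so $|q(s)|\le C_n(1+|s|)^{2n}e^{\delta|s|}\|v(0)\|$. The map $(a,v(0))\mapsto\int_0^1|v_1|$ is continuous on the product of $[-1,1]^{2n}$ with the unit sphere. It is positive there, because $v_1\equiv0$ on $[0,1]$ forces $v(0)=0$. By compactness $\|v(0)\|\le C_n'\int_0^1|q|$. Applying this one-variable bound in each coordinate in turn proves \eqref{eq:turan}.

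\paragraph{Clusters.}
Let $\Lambda=8K^2\sqrt d$. There are fewer than $n^2$ distances between the $z_i$. So for some $\delta\in\{\rho\Lambda^{-m}:1\le m\le n^2\}$ none of them lies in $(\delta,\Lambda\delta]$. The points then split into clusters of diameter at most $\delta$, at mutual distances greater than $\Lambda\delta$. Pick a point $\bar z_j$ in the $j$th cluster. Since $\delta<\rho$, the constants $c_i$ take a single value $\bar c_j$ on this cluster. Put
\[
\zeta_j=\nabla L_0(\bar z_j)=\nabla L_1(\bar z_j),\qquad
r=\frac{\Lambda\delta}{2K}=4K\sqrt d\,\delta,\qquad B_j=B(\zeta_j,r).
\]
The balls $B_j$ are disjoint, and $r$ is bounded below by a number $r_0>0$ independent of the points. Since $Kr<\rho$, the ball $B_j$ lies in $\nabla L_0(B(\bar z_j,\rho))$, where $L_1^\ast=L_0^\ast+\bar c_j$. Thus
\begin{equation}\label{eq:agree}
\pi_1=e^{-\beta\bar c_j}\pi_0\quad\text{on }B_j .
\end{equation}

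Let $\mathcal F_j$ be the span of the functions $\ell(\xi)e^{\beta\xi^\top z_i}$, with $\ell$ affine and $z_i$ in the $j$th cluster. We show that there are numbers $\epsilon_\beta\to0$, independent of the points, such that
\begin{equation}\label{eq:concentrate}
\int_{B_j^c}|f|\,d\big(\pi_1+e^{-\beta\bar c_j}\pi_0\big)\le\epsilon_\beta\int_{B_j}|f|\,d\pi_1
\qquad\text{for all }f\in\mathcal F_j .
\end{equation}
Write $f(\xi)=e^{\beta\xi^\top\bar z_j}q(\beta(\xi-\zeta_j))$, where $q$ is as in \eqref{eq:turan}, and put $Z=e^{\beta L_1(\bar z_j)}\int_{[0,1]^d}|q|$. For large $\beta$ the cube $\zeta_j+[0,1/\beta]^d$ lies in $B_j$. By \eqref{eq:tilt}, the integral on the right of \eqref{eq:concentrate} is then at least $\beta^{-d}e^{-Kd/(2\beta)}Z$. For the left side, note that $L_0(\bar z_j)-\bar c_j=L_1(\bar z_j)$, and that $\delta\sqrt d\,\|s\|\le\|s\|^2/(4K)$ when $\|s\|\ge r$. By \eqref{eq:tilt} and \eqref{eq:turan} it is at most
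\[
2C_{n,d}\,Z\int_{\|s\|\ge r_0}(1+\beta\|s\|)^{2nd}e^{-\beta\|s\|^2/(4K)}\,ds .
\]
This integral is exponentially small in $\beta$, which proves \eqref{eq:concentrate}.

\paragraph{Exact correction.}
For $f_j\in\mathcal F_j$ put $f=\sum_jf_j$ and $I_f=\sum_j\int_{B_j}|f_j|\,d\pi_1$, and define
\[
\Gamma(f)=\sum_j\Big(e^{-\beta\bar c_j}\int f_j\,d\pi_0-\int f_j\,d\pi_1\Big).
\]
By \eqref{eq:agree} and \eqref{eq:concentrate}, $|\Gamma(f)|\le\epsilon_\beta I_f$. Since the balls are disjoint,
\[
\int|f|\,d\pi_1\ge I_f-\sum_j\int_{B_j^c}|f_j|\,d\pi_1\ge(1-\epsilon_\beta)I_f .
\]
So for large $\beta$, $\Gamma$ is a well-defined linear functional on $\mathcal F=\sum_j\mathcal F_j\subset L^1(\pi_1)$, of norm at most $\epsilon_\beta/(1-\epsilon_\beta)$. By the Hahn--Banach theorem, $\Gamma(f)=\int f\eta\,d\pi_1$ for a function $\eta$ with $\|\eta\|_\infty\le\epsilon_\beta/(1-\epsilon_\beta)$. The measure $\pi=(1+\eta)\pi_1$ has a positive density and satisfies
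\[
\int f\,d\pi=e^{-\beta\bar c_j}\int f\,d\pi_0\qquad\text{for }f\in\mathcal F_j .
\]
Consequently $\nabla E_\pi(z_i)=\nabla V_0^\beta(z_i)$ and $E_\pi(z_i)=V_0^\beta(z_i)+c_i$. By \eqref{eq:laplace}, $E_\pi$ satisfies (ii) with $C=0$ and with $\varepsilon/2$ in place of $\varepsilon$, once $\beta$ exceeds a threshold independent of the points.

\paragraph{Finitely many patterns.}
Now $\beta$ and the points are fixed. Let $\hat\pi=\pi/\pi(\R^d)$. Let $F:\R^d\to\R^m$ have as its components a basis of $\mathcal F$ modulo constant functions, and let $\chi\ge0$ be smooth, compactly supported and not identically zero. The matrix
\[
G=\int\chi\,DF\,DF^\top\,d\hat\pi
\]
is positive definite, because a nontrivial combination of the components of $F$ is analytic and nonconstant. Draw $\hat\xi_1,\hat\xi_2,\dots$ independently from $\hat\pi$, and for $s\in\R^m$ put
\[
T_s(\xi)=\xi+\chi(\xi)DF(\xi)^\top s,\qquad
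\Phi_N(s)=\frac1N\sum_{\mu=1}^NF\big(T_s(\hat\xi_\mu)\big)-\int F\,d\hat\pi .
\]
Almost surely $\Phi_N(0)\to0$ and $D\Phi_N(0)\to G$. The second derivatives of $\Phi_N$ on $\{\|s\|\le1\}$ are bounded independently of $N$, since $\chi$ has compact support. So for large $N$ the map $s\mapsto s-G^{-1}\Phi_N(s)$ is a $\frac12$-contraction of a fixed small ball about $0$. Its fixed point $s_N$ satisfies $\Phi_N(s_N)=0$ and $\|s_N\|\le2\|G^{-1}\Phi_N(0)\|\to0$.

Take the patterns $\xi_\mu=T_{s_N}(\hat\xi_\mu)$ for $\mu\le N$. They are distinct, because $T_s$ is injective for small $s$. The measure $\pi^N=\pi(\R^d)N^{-1}\sum_\mu\delta_{\xi_\mu}$ has the same integrals as $\pi$ on $\mathcal F$. Hence $E_{\pi^N}$ and $E_\pi$ have the same values and gradients at the $z_i$.

Finally, $\hat\pi$ has Gaussian tails. By the uniform law of large numbers, the sample means of $e^{\beta\xi^\top x}$, $\xi e^{\beta\xi^\top x}$ and $\xi\xi^\top e^{\beta\xi^\top x}$ converge uniformly for $x\in\Omega\cup\{y\}$. Moving the sample by $T_{s_N}$ changes them by $O(\|s_N\|)$. So $E_{\pi^N}\to E_\pi$ uniformly on that set, together with two derivatives. The energy of the memory $(\xi_1,\dots,\xi_N)$ is $E_{\pi^N}+C$ with $C=\beta^{-1}\log(\pi(\R^d)/N)$. For large $N$ it satisfies (i) and (ii). \qed

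\begin{thebibliography}{99}

\bibitem[Carmon et~al.(2017)]{carmon2017}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions.
In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Chewi et~al.(2023)]{chewi2023}
S.~Chewi, S.~Bubeck, and A.~Salim.
On the complexity of finding stationary points of smooth functions in one dimension.
In \emph{Algorithmic Learning Theory}, 2023. arXiv:2209.07513.

\bibitem[Criscitiello and Boumal(2022)]{criscitiello2022}
C.~Criscitiello and N.~Boumal.
Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles.
In \emph{Conference on Learning Theory}, 2022. arXiv:2111.13263.

\bibitem[Drori and Teboulle(2014)]{drori2014}
Y.~Drori and M.~Teboulle.
Performance of first-order methods for smooth convex minimization: a novel approach.
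\emph{Mathematical Programming}, 145:451--482, 2014.

\bibitem[Hairer and Wanner(1996)]{hairer1996}
E.~Hairer and G.~Wanner.
\emph{Solving Ordinary Differential Equations II: Stiff and Differential-Algebraic Problems}.
Springer, second edition, 1996.

\bibitem[Jin et~al.(2018)]{jin2018}
C.~Jin, P.~Netrapalli, and M.~I. Jordan.
Accelerated gradient descent escapes saddle points faster than gradient descent.
In \emph{Conference on Learning Theory}, 2018. arXiv:1711.10456.

\bibitem[Nazarov(1993)]{nazarov1993}
F.~L. Nazarov.
Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type.
\emph{Algebra i Analiz}, 5(4):3--66, 1993.

\bibitem[Nesterov(1983)]{nesterov1983}
Y.~Nesterov.
A method of solving a convex programming problem with convergence rate $O(1/k^2)$.
\emph{Soviet Mathematics Doklady}, 27:372--376, 1983.

\bibitem[O'Donoghue and Cand\`es(2015)]{odonoghue2015}
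B.~O'Donoghue and E.~Cand\`es.
Adaptive restart for accelerated gradient schemes.
\emph{Foundations of Computational Mathematics}, 15:715--732, 2015.

\bibitem[Ramsauer et~al.(2021)]{ramsauer2021}
H.~Ramsauer, B.~Sch\"afl, J.~Lehner, et~al.
Hopfield networks is all you need.
In \emph{International Conference on Learning Representations}, 2021.

\bibitem[Rotaru et~al.(2024)]{rotaru2024}
T.~Rotaru, F.~Glineur, and P.~Patrinos.
Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions.
Preprint, 2024.

\bibitem[Seymour and Zaslavsky(1984)]{seymour1984}
P.~D. Seymour and T.~Zaslavsky.
Averaging sets: a generalization of mean values and spherical designs.
\emph{Advances in Mathematics}, 52:213--240, 1984.

\bibitem[Villatoro(2026)]{villatoro2026}
F.~R. Villatoro.
Basin-preserving discretizations of modern Hopfield retrieval dynamics: Energy cells, dissipation, and the attention limit.
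arXiv:2608.21304, 2026.

\bibitem[Zavriev and Kostyuk(1993)]{zavriev1993}
S.~K. Zavriev and F.~V. Kostyuk.
Heavy-ball method in nonconvex optimization problems.
\emph{Computational Mathematics and Modeling}, 4:336--341, 1993.

\end{thebibliography}

\end{document}
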